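\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\Omgc}{\Omega^{\rm c}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cBc}{\mathcal B^{\rm c}}
\newcommand{\dR}{\mathbb R}
\newcommand{\dC}{\mathbb C}
\newcommand{\p}{\partial}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathsf i}
\newcommand{\frq}{\mathfrak q}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\big\langle #1\big\rangle}

\begin{document}

\title[The second exterior Robin eigenvalue without convexity]
{Optimisation of the second Robin eigenvalue on a planar exterior domain
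without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the second eigenvalue of the Laplacian outside a bounded simply
connected planar domain, with a negative Robin parameter~$\alpha$.
Krej\v{c}i\v{r}\'{\i}k and Lotoreichik showed that the disk is the maximiser
among convex domains, first at fixed elastic energy of the boundary and later
at fixed area. We remove convexity from the isoelastic inequality for
every~$\alpha$. We remove it from the isochoric inequality for
$|\alpha|R\le10$, where $R$ is the radius of the disk, and for every~$\alpha$
under an explicit condition on the convex hull. In the range $|\alpha|R\le 10$
we obtain a bound involving the logarithmic capacity, which improves the
isochoric one even for convex domains, and monotonicity with respect to an
inscribed disk without star-shapedness or symmetry.
\end{abstract}

\maketitle

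\section{Introduction}

\subsection{Motivations}
An attractive boundary condition binds a quantum particle to an obstacle,
although the particle is free to move in an unbounded region. One may then ask
which obstacle of a given size binds most weakly. In the plane the expected
answer is the disk, both for the ground state and for the first excited state.
For the excited state, the known results assume that the obstacle is convex,
or that it is star-shaped and symmetric. The aim of this paper is to dispense
with such assumptions.

Throughout, $\Omega\subset\dR^2$ is a bounded simply connected domain with
$C^\infty$-smooth boundary, and $\Omgc:=\dR^2\setminus\overline\Omega$. By
$\cB$ we denote a disk of radius $R$. For $\alpha\in\dR$ and $n\ge1$ we set
\begin{equation}\label{eq:minmax}
 \lambda_n^\alpha(\Omgc):=
 \inf_{\substack{\mathcal L\subset H^1(\Omgc)\\ \dim\mathcal L=n}}\
 \sup_{u\in\mathcal L\setminus\{0\}}
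 \frac{\int_{\Omgc}|\nabla u|^2+\alpha\int_{\p\Omega}|u|^2}
      {\int_{\Omgc}|u|^2}\,.
\end{equation}
This is the $n$-th negative eigenvalue of the Robin Laplacian on $\Omgc$ if
there is one, and zero otherwise.

\subsection{The first eigenvalue}
Krej\v{c}i\v{r}\'{\i}k and Lotoreichik proved that
$\lambda_1^\alpha(\Omgc)\le\lambda_1^\alpha(\cBc)$ if $\cB$ has the area or the
perimeter of $\Omega$. They treated convex domains in \cite{KL18} and simply
connected ones in \cite{KL20}. The same trial function, a function of the
distance to $\Omega$, serves in both cases. For the second eigenvalue one also
needs a trial function that varies along the boundary. If its boundary values
are carried outwards along the normals, it jumps where the normals of a
non-convex obstacle meet.

\subsection{The second eigenvalue}
The following conjecture is \cite[Conjecture~1.2]{KL24}.

\begin{conj}[\cite{KL24}]\label{Conj}
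One has $\lambda_2^\alpha(\Omgc)\le\lambda_2^\alpha(\cBc)$ if $\cB$ has
{\rm(a)} the area of $\Omega$, or {\rm(b)} the perimeter of $\Omega$.
\end{conj}

The right-hand side vanishes for $\alpha\ge-1/R$, so only $\alpha<-1/R$
matters. The main result of \cite{KL24}, Theorem~1.3 there, improves
\cite{EL22} and gives the inequality when $\Omega$ is convex and $\p\cB$ has
the same \emph{elastic energy}
\[
 E(\p\Omega):=\frac12\int_{\p\Omega}\kappa^2
\]
as $\p\Omega$, where $\kappa$ is the curvature. Recently the same authors
proved part~(a) for convex domains \cite{KL26} and left the removal of
convexity as an open problem. For general simply connected domains, the
exterior Weinstock inequality of Bundrock, Girouard, Grebenkov, Levitin and
Polterovich \cite{BGGLP} compares the couplings at which the second eigenvalue
appears, but not the eigenvalues themselves.

Our first result is that the isoelastic inequality of \cite{KL24} does not
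require convexity.

\begin{thm}\label{Thm.elastic}
Let $\Omega$ be simply connected and $E(\p\Omega)=E(\p\cB)$. Then
\[
 \lambda_2^\alpha(\Omgc)\le\lambda_2^\alpha(\cBc)
 \qquad\text{for all }\alpha\in\dR.
\]
\end{thm}

Our second result concerns Conjecture~\ref{Conj}\,(a). Since
$E(\p\Omega)^2|\Omega|\ge\pi^3$ by \cite{BH17}, and since
$\lambda_2^\alpha(\cBc)$ is non-increasing in $R$, it is stronger than
Theorem~\ref{Thm.elastic} whenever it applies.

\begin{thm}\label{Thm.area}
Let $\Omega$ be simply connected and $|\Omega|=|\cB|$. Then
$\lambda_2^\alpha(\Omgc)\le\lambda_2^\alpha(\cBc)$
\begin{enumerate}
\item[{\rm(i)}] for all $\alpha\ge-10/R$;
\item[{\rm(ii)}] for all $\alpha\in\dR$, provided that the convex hull $K$ of
$\overline\Omega$ satisfies
\begin{equation}\label{eq:class}
 \frac{E(\p K)}{E(\p\cB)}-1\le 11\left(\frac{|\p K|}{|\p\cB|}-1\right).
\end{equation}
\end{enumerate}
\end{thm}

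In both theorems the inequality is strict for $\alpha<-1/R$ unless $\Omega$ is
congruent to $\cB$. Sharper statements are given in Theorems~\ref{thm1}
and~\ref{thm2}. In particular, item~(i) holds for the disk of radius
\[
 R=\frac12\left(\gamma+\frac{|\Omega|}{\pi\gamma}\right),
\]
where $\gamma$ is the logarithmic capacity of $\overline\Omega$. This radius
exceeds $\sqrt{|\Omega|/\pi}$ unless $\Omega$ is a disk. In the range of
item~(i) we therefore improve the bound of \cite{KL26} for convex domains as
well.

We do not settle Conjecture~\ref{Conj}\,(a) in full. The case covered neither
here nor in \cite{KL26} is that of $\alpha<-10/R$ and a non-convex domain
violating \eqref{eq:class}. Part~(b) is not addressed.

The proof of Theorem~\ref{Thm.area}\,(i) uses conformal transplantation, in
the tradition of Szeg\H{o} \cite{S54}, Weinstock \cite{W54} and, for Robin
problems, Freitas and Laugesen \cite{FL20}. The new point is that the profile
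to be transplanted is not fixed. At each point we use the eigenfunction for
the disk whose radius is the local stretch factor of the conformal map. The
logarithm of this factor is harmonic and has no first Fourier mode, and this
takes the place of the usual centre-of-mass argument.

For Theorem~\ref{Thm.elastic} we work outside the convex hull with the angular
factor of \cite{EL22,KL24}, and with a single radial profile as in
\cite{KL26}. This factor is constant on the straight parts of the hull, so the
trial functions can be continued into the concavities as growing exponentials.
Their energy is estimated by the divergence theorem, a device familiar from
bounded domains \cite{GS07,DK10}.

\subsection{Monotonicity}
By \cite[Theorem~1.4]{KL24}, the inclusion $\Omega\supset\cB$ implies
$\lambda_2^\alpha(\Omgc)\le\lambda_2^\alpha(\cBc)$ if $\Omega$ is strictly
star-shaped and symmetric about the centre of $\cB$. It is asked there whether
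these hypotheses are needed. Theorem~\ref{thm1} gives a partial answer.

\begin{cor}\label{Cor.mono}
If $\Omega$ is simply connected and $\Omega\supset\cB$, then
$\lambda_2^\alpha(\Omgc)\le\lambda_2^\alpha(\cBc)$ for all $\alpha\ge-10/R$.
\end{cor}

\subsection{Structure of the paper}
Section~\ref{Sec.pre} fixes a normalisation and proves the required estimates
for Bessel functions. Theorem~\ref{Thm.area}\,(i) and Corollary~\ref{Cor.mono}
are proved in Section~\ref{Sec.area}. Theorems~\ref{Thm.elastic}
and~\ref{Thm.area}\,(ii) are proved in Section~\ref{Sec.elastic}.

\section{Preliminaries}\label{Sec.pre}

\subsection{The Robin Laplacian on a planar exterior domain}
\label{Sec.norm}
The essential spectrum of the Robin Laplacian on $\Omgc$ is $[0,\infty)$, see
\cite{KL18}, so $\lambda_2^\alpha(\Omgc)\le0$. By \cite[Section~2.2]{KL24},
$\lambda_2^\alpha(\cBc)<0$ if and only if $\alpha<-1/R$. In that case
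$\lambda_2^\alpha(\cBc)=-\omega^2$, where $\omega>0$ solves
$\omega K_1'(\omega R)=\alpha K_1(\omega R)$ and $K_1$ is the modified Bessel
function.

From now on $\alpha<-1/R$. If we dilate the plane by the factor $\omega$ and
replace $\alpha$ by $\alpha/\omega$, then all eigenvalues are divided by
$\omega^2$, while $\alpha R$ and the hypotheses of our theorems are unchanged.
In the proofs we therefore assume that
\begin{equation}\label{eq:norm}
 \lambda_2^\alpha(\cBc)=-1,\qquad \beta:=-\alpha=-\frac{K_1'(R)}{K_1(R)}\,.
\end{equation}
By \eqref{eq:minmax}, the inequality
$\lambda_2^\alpha(\Omgc)<\lambda_2^\alpha(\cBc)$ follows once the form
\begin{equation}\label{eq:q}
 \frq[u]:=\int_{\Omgc}\big(|\nabla u|^2+|u|^2\big)-\beta\int_{\p\Omega}|u|^2
\end{equation}
is negative definite on a two-dimensional subspace of $H^1(\Omgc)$.

\subsection{The Robin Laplacian on the exterior of a disk}
We need the radial profiles for disks of all radii $e^v$. For $v\in\dR$ and
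$\tau\ge0$ put
\[
 \sigma(v):=-\frac{e^vK_1'(e^v)}{K_1(e^v)}=1+\frac{e^vK_0(e^v)}{K_1(e^v)},
 \qquad
 F(\tau,v):=\frac{K_1(e^{v+\tau})}{K_1(e^v)}
 =\exp\Big(-\int_v^{v+\tau}\sigma\Big).
\]
Then $1<\sigma<1+e^v$ and $F\le e^{-\tau}$, and $F$ decays faster than any
exponential as $\tau\to\infty$. Bessel's equation reads
\begin{equation}\label{eq:Riccati}
 \sigma'=\sigma^2-e^{2v}-1.
\end{equation}

\begin{lem}\label{lem:sigma}
Let $\mu:=\sigma-\sigma'$ and $\eta:=e^v-\sigma'$. Then the following hold.
\begin{enumerate}
\item[{\rm(i)}] $0<\sigma'\le\sigma''\le2\sigma'$.
\item[{\rm(ii)}] $\mu(v)=\frac12+\frac32\int_0^\infty
F(\tau,v)^2e^{-\tau}\dd\tau$. The function $\mu$ is decreasing, and
$\frac12<\mu<1$.
\item[{\rm(iii)}] $\sigma>e^v+\frac12$ and $0<\eta<\frac14$. The function
$e^v\eta$ is non-decreasing.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose that $(2\sigma+j)X-X'=S$ with $j\in\{0,1\}$, and that $X$ grows at
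most exponentially as $v\to+\infty$. Integration gives
\begin{equation}\label{eq:solve}
 X(v)=\int_0^\infty F(\tau,v)^2e^{-j\tau}S(v+\tau)\dd\tau.
\end{equation}
Comparing with the case $X=1$, we see that $X(v)$ is a weighted mean of
$S/(2\sigma+j)$ over $(v,\infty)$. With $f:=\sigma-e^v-\frac12$,
equation \eqref{eq:Riccati} yields
\begin{equation}\label{eq:four}
\begin{aligned}
 2\sigma\sigma'-\sigma''&=2e^{2v},&\qquad
 (2\sigma+1)(\mu-\tfrac12)-\mu'&=\tfrac32,\\
 2\sigma\eta-\eta'&=2e^vf,&
 (2\sigma+1)e^v\eta-(e^v\eta)'&=2e^{2v}f.
\end{aligned}
\end{equation}

The first line of \eqref{eq:four} gives
$\sigma'=2e^{2v}\int_0^\infty F^2e^{2\tau}\dd\tau>0$ and the formula in~(ii).
Hence $F$ decreases in $v$, and so do $e^{-2v}\sigma'$ and $\mu$. Since
$F<e^{-\tau}$ for $\tau>0$, this proves (i) and~(ii).

By \eqref{eq:Riccati}, $(\sigma-\frac12)^2=e^{2v}+p$, where
$p:=\frac54-\mu\in(\frac14,\frac34)$ is increasing. The expression
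$y(\sqrt{y^2+p}-y)$ increases in $y>0$ and in $p$, and it is less than $p/2$.
Thus $e^vf$ is increasing and $0<e^vf<\frac38$. Consequently
\[
 0<\frac{e^vf}{\sigma}\le\frac{e^vf}{2\sqrt{e^vf}+1/2}
 <\frac{3/8}{\sqrt{3/2}+1/2}<\frac14,
\]
and the same bounds hold for the mean $\eta$. Finally, $e^v/(2\sigma+1)$ is
increasing because $\sigma'<\sigma$. So $2e^{2v}f/(2\sigma+1)$ is increasing,
and its value at $v$ does not exceed its mean $e^v\eta(v)$. The last equation
in \eqref{eq:four} now gives $(e^v\eta)'\ge0$.
\end{proof}

In the normalisation \eqref{eq:norm} we thus have
\begin{equation}\label{eq:beta}
 |\alpha|R=\beta R=\sigma(\log R)>R+\tfrac12 .
\end{equation}
Next we introduce
\[
 \delta(\tau,v):=\sigma(v+\tau)-\sigma(v)\ge0,\qquad
 G(\tau,v):=-\int_0^\tau\sigma'(v+t)F(t,v)^2\dd t .
\]
Subscripts denote partial derivatives, so that $F_\tau=-\sigma(v+\tau)F$ and
$F_v=-\delta F$.

\begin{lem}\label{lem:F}
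For all $\tau\ge0$ and $v\in\dR$ the following hold.
\begin{enumerate}
\item[{\rm(i)}] $\delta^2F^2+G_v\le\frac1{40}\,\tau e^v$.
\item[{\rm(ii)}] $0\le\delta F^2\le\frac15$ and
$|(\delta F^2)_v|\le\frac3{10}$.
\item[{\rm(iii)}] $-\frac12\le G+\delta F^2\le0$ and
$|(G+\delta F^2)_v|\le\frac35$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $\sigma=\sigma'+\mu$, we have
\begin{equation}\label{eq:Fdelta}
 F^2=e^{-2\delta}\exp\Big(-2\int_v^{v+\tau}\mu\Big)\le e^{-2\delta-\tau}
\end{equation}
and
\begin{equation}\label{eq:GN}
 G=\tfrac12(F^2-1)+N,\qquad N:=\int_0^\tau\mu(v+t)F(t,v)^2\dd t\ge0 .
\end{equation}
Here $N_v\le0$, because $\mu$ and $F$ decrease in $v$.

(i) By \eqref{eq:GN}, the left-hand side is at most $\delta(\delta-1)F^2$.
From $\sigma'<e^v$ we get $\delta\le\tau e^{v+\tau}$, so
$\delta F^2\le\tau e^ve^{-2\delta}$ by \eqref{eq:Fdelta}. It remains to note
that $(\delta-1)e^{-2\delta}\le\frac12e^{-3}<\frac1{40}$.

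(ii) We have $\delta F^2\le\delta e^{-2\delta}\le\frac1{2e}<\frac15$. For any
$\xi\in[0,2\delta]$,
\begin{equation}\label{eq:xi}
 |\xi-2\delta^2|F^2\le\max\{2\delta(1-\delta),2\delta^2\}\,e^{-2\delta}
 \le\max\{2\delta e^{-3\delta},2\delta^2e^{-2\delta}\}\le2e^{-2}<\tfrac3{10}.
\end{equation}
Now $(\delta F^2)_v=(\delta_v-2\delta^2)F^2$, and
$\delta\le\delta_v\le2\delta$ by Lemma~\ref{lem:sigma}\,(i).

(iii) The lower bound follows from \eqref{eq:GN}. The function $G+\delta F^2$
vanishes at $\tau=0$, and its $\tau$-derivative is
$-2\sigma(v+\tau)\delta F^2\le0$. This gives the upper bound. By
Lemma~\ref{lem:sigma}\,(ii) and \eqref{eq:Fdelta},
$|\mu'|=3\int_0^\infty\delta F^2e^{-\tau}\dd\tau\le\frac3{4e}$. We
differentiate $N$ and use $\int_0^\infty F^2\dd\tau\le\frac12$,
$2\delta e^{-2\delta}\le\frac1e$ and \eqref{eq:Fdelta} to get
\[
 |N_v|\le\frac3{8e}
 +\frac1e\int_0^\infty\mu(v+t)\exp\Big(-2\int_v^{v+t}\mu\Big)\dd t
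 =\frac7{8e}.
\]
As $(G+\delta F^2)_v=(\delta_v-\delta-2\delta^2)F^2+N_v$, the claim follows
from \eqref{eq:xi} and $2e^{-2}+\frac7{8e}<\frac35$.
\end{proof}

\section{Optimisation of the second Robin eigenvalue on an exterior domain
with fixed area}\label{Sec.area}

This section contains a sharper form of Theorem~\ref{Thm.area}\,(i). We
identify $\dR^2$ with $\dC$ and let
\[
 \Phi(z)=\gamma z+a_0+\sum_{j\ge1}a_jz^{-j},\qquad\gamma>0,
\]
map $\{|z|>1\}$ conformally onto $\Omgc$. The number $\gamma$ is the
logarithmic capacity of $\overline\Omega$. By the Kellogg--Warschawski theorem
\cite[Chapter~3]{P92}, $\Phi$ extends smoothly to $\{|z|\ge1\}$ with
$\Phi'\ne0$. Gronwall's area formula \cite[Chapter~1]{P92} states that
\begin{equation}\label{eq:Gronwall}
 |\Omega|=\pi\Big(\gamma^2-\sum_{j\ge1}j|a_j|^2\Big).
\end{equation}

\begin{thm}\label{thm1}
Let $\Omega\subset\dR^2$ be a bounded simply connected $C^\infty$-smooth domain
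of logarithmic capacity $\gamma$. Let $\cB$ be a disk, not congruent to
$\Omega$, of radius
\begin{equation}\label{eq:radius}
 R\le\frac12\left(\gamma+\frac{|\Omega|}{\pi\gamma}\right).
\end{equation}
Then
\[
 \lambda_2^\alpha(\Omgc)<\lambda_2^\alpha(\cBc)
 \qquad\text{for all }\alpha\in\Big[-\frac{10}R,-\frac1R\Big).
\]
\end{thm}

By the inequality of arithmetic and geometric means, \eqref{eq:radius} holds
whenever $|\cB|\le|\Omega|$. Hence Theorem~\ref{thm1} implies
Theorem~\ref{Thm.area}\,(i) and Corollary~\ref{Cor.mono}.

\begin{proof}
We use the normalisation \eqref{eq:norm} and set $\eps:=\frac1{40}$. By
\eqref{eq:beta} we have $R<10$. By \eqref{eq:Gronwall} and \eqref{eq:radius}
we have $R\le\gamma$, with equality only if $\Omega$ is a disk of radius $R$.
Thus
\begin{equation}\label{eq:small}
 \eps R<\tfrac14,\qquad R<\gamma .
\end{equation}
The proof has four steps.

\smallskip
\noindent\emph{Step 1: trial functions.}
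We work in the coordinates $(\tau,\theta)\mapsto\Phi(e^{\tau+\ii\theta})$ on
$\Omgc$, where $\tau>0$. The gradient $\nabla$ is taken in $(\tau,\theta)$, and
$\langle\cdot\rangle$ is the mean over $\theta\in(0,2\pi)$. Put
\[
 w(\tau,\theta):=\log|\Phi'(e^{\tau+\ii\theta})|,\qquad c:=\log\gamma,\qquad
 \phi(x):=e^x-1-x .
\]
The area element is $e^{2(w+\tau)}\dd\tau\dd\theta$, and the length element of
$\p\Omega$ is $e^{w_0}\dd\theta$, where $w_0:=w(0,\cdot)$.

The function $\Phi'/\gamma=1+O(z^{-2})$ has no zeros, so it has a holomorphic
logarithm which is $O(z^{-2})$. Hence $w$ is harmonic, $w-c$ and $\nabla w$ are
$O(e^{-2\tau})$, and
\begin{equation}\label{eq:modes}
 \av{w-c}=\av{(w-c)\,e^{\pm\ii\theta}}=0\qquad\text{for all }\tau\ge0 .
\end{equation}
By Parseval's identity,
$\av{\phi(2(w-c))}=\gamma^{-2}\sum_{j\ge1}j^2|a_j|^2e^{-2(j+1)\tau}$. Together
with \eqref{eq:Gronwall} and \eqref{eq:radius} this gives
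\begin{equation}\label{eq:deficit}
 \int_0^\infty e^{2\tau}\av{\phi(2(w-c))}\dd\tau
 =\frac12\left(1-\frac{|\Omega|}{\pi\gamma^2}\right)\le1-\frac R\gamma .
\end{equation}

Our trial functions are
\[
 u=f(\tau,\theta)\,(a+be^{\ii\theta}),\qquad
 f(\tau,\theta):=F\big(\tau,w(\tau,\theta)\big),\qquad a,b\in\dC .
\]
They are smooth and, with their gradients, decay faster than any exponential
in $\tau$. Since $f(0,\cdot)=1$, they form a two-dimensional subspace of
$H^1(\Omgc)$. We fix $a,b$ with $|a|^2+|b|^2=1$ and show that $\frq[u]<0$.
Write
\[
 h:=|a+be^{\ii\theta}|^2=1+m,\qquad
 m:=2\operatorname{Re}(\overline abe^{\ii\theta}),
\]
so that $h\ge0$, $h''=-m$ and $|m|\le2|a||b|\le1$.

\smallskip
\noindent\emph{Step 2: an identity for the form.}
In this step, functions of $(\tau,v)$ are evaluated at $v=w(\tau,\theta)$ after
their partial derivatives have been taken. We have
$|\nabla u|^2=h|\nabla f|^2+|b|^2f^2+h'ff_\theta$ and
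$\av{h'ff_\theta}=\frac12\av{mf^2}$. The conformal invariance of the Dirichlet
integral therefore gives
\begin{equation}\label{eq:q1}
 \frac{\frq[u]}{2\pi}=\int_0^\infty
 \Big\langle h\big(|\nabla f|^2+(e^{2(w+\tau)}+1)f^2\big)
 -\big(|a|^2+\tfrac m2\big)f^2\Big\rangle\dd\tau-\beta\av{he^{w_0}} .
\end{equation}
Here $f_\tau=-(\sigma(w+\tau)+\delta w_\tau)F$ and
$f_\theta=-\delta w_\theta F$. Using \eqref{eq:Riccati}, we find
\begin{equation}\label{eq:q2}
 |\nabla f|^2+(e^{2(w+\tau)}+1)f^2
 =-\big(\sigma(w+\tau)f^2\big)_\tau
 +\sigma'(w+\tau)F^2w_\tau+\delta^2F^2|\nabla w|^2 .
\end{equation}
The integral in $\tau$ of the first term on the right is $\sigma(w_0)$.

The second term is removed by means of $\Delta w=0$. Let
\[
 X(\tau,v):=G(\tau,v)-\eps\tau(e^v-\gamma),\qquad
 P(\tau,v):=\int_c^vX(\tau,v')\dd v' .
\]
The field $hX\nabla w$ vanishes at $\tau=0$ and tends to zero as
$\tau\to\infty$, so its divergence has integral zero. Moreover, $Xw_\theta$ is
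the $\theta$-derivative of $P(\tau,w(\tau,\theta))$, whence
$\av{h'Xw_\theta}=\av{mP}$. It follows that
\begin{equation}\label{eq:null}
 0=\int_0^\infty\Big\langle h\big(X_\tau w_\tau+X_v|\nabla w|^2\big)
 +mP\Big\rangle\dd\tau ,
\end{equation}
where
\[
 X_\tau w_\tau=-\sigma'(w+\tau)F^2w_\tau-\eps\gamma\,\big(\phi(w-c)\big)_\tau .
\]
We insert \eqref{eq:q2} in \eqref{eq:q1} and add \eqref{eq:null}. The result is
\begin{equation}\label{eq:main}
 \frac{\frq[u]}{2\pi}=\av{hA(w_0)}
 +\int_0^\infty\Big\langle h\big(\delta^2F^2+G_v-\eps\tau e^w\big)
 |\nabla w|^2\Big\rangle\dd\tau
 +\int_0^\infty\av{Z(\tau,\theta,w)}\dd\tau ,
\end{equation}
with
\[
 A(v):=\sigma(v)-\beta e^v+\eps\gamma\,\phi(v-c),\qquad
 Z(\tau,\theta,v):=m(\theta)\big(P-\tfrac12F^2\big)-|a|^2F^2 .
\]
The middle term of \eqref{eq:main} is non-positive by Lemma~\ref{lem:F}\,(i).

\smallskip
\noindent\emph{Step 3: the boundary term.}
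With $x:=v-c$ we have
\[
 A'(v)-A'(c)=\eta(c)-\eta(v)-(\beta-1-\eps)\gamma\,(e^x-1).
\]
By \eqref{eq:beta} and \eqref{eq:small},
$(\beta-1-\eps)R>\frac12-\eps R>\frac14$, and hence also
$(\beta-1-\eps)\gamma>\frac14$. Lemma~\ref{lem:sigma}\,(iii) gives
\[
\begin{aligned}
 \eta(c)-\eta(v)&\le\eta(c)(1-e^{-x})\le\tfrac14(e^x-1)&&\text{for }x\ge0,\\
 \eta(c)-\eta(v)&\ge\eta(v)(e^x-1)\ge\tfrac14(e^x-1)&&\text{for }x\le0 .
\end{aligned}
\]
Thus $x\,(A'(v)-A'(c))\le0$, so $A(v)\le A(c)+A'(c)x$ for all $v\in\dR$. Since
$h\ge0$, \eqref{eq:modes} implies $\av{hA(w_0)}\le A(c)$. Using
$(e^{-v}\sigma)'=-\mu e^{-v}$, $\mu>\frac12$ and $\gamma>R$, we conclude that
\begin{equation}\label{eq:boundary}
 \av{hA(w_0)}\le\sigma(c)-\beta\gamma
 =-\gamma\int_{\log R}^{c}\mu(v)e^{-v}\dd v
 <-\frac12\left(\frac\gamma R-1\right).
\end{equation}

\smallskip
\noindent\emph{Step 4: the remaining term.}
Fix $\tau$ and $\theta$, and regard $Z$ as a function of $v=c+x$. Then
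\[
 Z_v=W-m\eps\tau\gamma(e^x-1),\qquad
 W:=m(G+\delta F^2)+2|a|^2\delta F^2 .
\]
For $p,q\ge0$ one has $2|a||b|p+2|a|^2q\le q+\sqrt{p^2+q^2}$. We apply this
with $(p,q)=(\frac12,\frac15)$ and with $(p,q)=(\frac35,\frac3{10})$. By
Lemma~\ref{lem:F}\,(ii) and~(iii), the oscillation of $W$ over $v\in\dR$ is
then less than $\frac34$, and $|W_v|<1$. Therefore
\[
 |W(v)-W(c)|\le\min\{\tfrac34,|x|\}\le1-e^{-2|x|}\le|e^{2x}-1| .
\]
The middle inequality holds by concavity, because $1-e^{-3/2}>\frac34$. In
view of \eqref{eq:small},
\[
 |Z_v(v)-Z_v(c)|\le(1+\eps\tau\gamma)\,|e^{2x}-1|
 \le\frac\gamma R\,e^{2\tau}\,|e^{2x}-1| .
\]
Integration in $v$ gives
\[
 Z(v)\le Z(c)+Z_v(c)\,x+\frac\gamma{2R}\,e^{2\tau}\phi(2x).
\]

Now put $v=w(\tau,\theta)$ and average over $\theta$. The first term
contributes $-|a|^2F(\tau,c)^2\le0$. The second contributes nothing by
\eqref{eq:modes}, since $Z_v(c)$ is a trigonometric polynomial of degree at
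most one in $\theta$. By \eqref{eq:deficit},
\begin{equation}\label{eq:bulk}
 \int_0^\infty\av{Z(\tau,\theta,w)}\dd\tau
 \le\frac\gamma{2R}\left(1-\frac R\gamma\right)
 =\frac12\left(\frac\gamma R-1\right).
\end{equation}
Inserting \eqref{eq:boundary} and \eqref{eq:bulk} in \eqref{eq:main}, we obtain
$\frq[u]<0$.
\end{proof}

\begin{remark}
The restriction on $\alpha$ enters only through $\eps R<\frac14$, and the
constant $10$ is not optimised. We cannot take $\eps=0$, because the term
$\delta(\delta-1)F^2$ in the proof of Lemma~\ref{lem:F}\,(i) is positive for
$\delta>1$. This is why the argument does not reach all negative $\alpha$.
\end{remark}

\section{Optimisation of the second Robin eigenvalue on an exterior domain
with fixed elastic energy}\label{Sec.elastic}

This section contains a sharper form of Theorem~\ref{Thm.elastic}. We first
describe the convex hull $K$ of $\overline\Omega$. Let
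$\Sigma:=\p K\cap\p\Omega$. This closed set contains all extreme points of $K$.
Hence $\p K\setminus\Sigma$ is a union of at most countably many disjoint open
segments $I_j$ with endpoints on $\p\Omega$.

Each $I_j$ is a crosscut of the Jordan domain $\Omgc\cup\{\infty\}$ and divides
it into two Jordan domains. Let $Q_j$ be the bounded one. Its boundary consists
of $\overline{I_j}$ and an open arc $\Gamma_j\subset\p\Omega$. Since
$\p Q_j\subset K$, the set $Q_j$ lies in the interior $K^\circ$ of $K$, and so
it is a component of $K^\circ\setminus\overline\Omega$. Conversely, every
component of this set borders on some $I_j$, because $\Omgc$ is connected. We
thus have the disjoint decompositions
\begin{equation}\label{eq:decomp}
 \Omgc=(\dR^2\setminus K)\cup\bigcup_j(I_j\cup Q_j),\qquad
 \p\Omega=\Sigma\cup\bigcup_j\Gamma_j,\qquad
 \p K=\Sigma\cup\bigcup_jI_j .
\end{equation}

The smooth set $\overline\Omega$ is a union of closed disks of one fixed
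radius. Hence $K$ is an outer parallel set of a convex set, and $\p K$ is of
class $C^{1,1}$. Let $\zeta(s)$, $s\in[0,L]$ with $L:=|\p K|$, parametrise
$\p K$ anticlockwise by arc length. The outer unit normal $\nu(s)\in\dC$ is
Lipschitz, with $\zeta'=\ii\nu$ and $\nu'=\ii\kappa_K\nu$, where
$\kappa_K\ge0$ is the curvature of $\p K$. Consequently
\begin{equation}\label{eq:closed}
 \int_0^L\kappa_K\dd s=2\pi,\qquad
 \int_0^L\nu\dd s=\int_0^L\kappa_K\nu\dd s=0 .
\end{equation}

On each $I_j$ the normal $\nu$ is constant. On $\Sigma$ it agrees with the
normal of $\p\Omega$. At a non-isolated point of $\Sigma$ where $\nu$ is
differentiable, difference quotients along $\Sigma$ show that
$\kappa_K=|\kappa|$. Therefore
\begin{equation}\label{eq:hull}
 \frac{2\pi^2}{L}\le E(\p K)=\frac12\int_\Sigma\kappa^2\le E(\p\Omega).
\end{equation}
The first inequality is the Cauchy--Schwarz inequality. It is an equality only
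if $K$ is a disk, and then there are no segments $I_j$ and
$\overline\Omega=K$. Recall also that $E(\p\cB)=\pi/R$.

\begin{thm}\label{thm2}
Let $\Omega\subset\dR^2$ be a bounded simply connected $C^\infty$-smooth
domain, and let $K$ be the convex hull of its closure. Let $\cB$ be a disk of
radius $R$, not congruent to $\Omega$, and let $\alpha<-1/R$. If
\begin{equation}\label{eq:cond}
 \frac{E(\p K)}{E(\p\cB)}-1\le
 \big(1+|\alpha|R\big)\left(\frac{|\p K|}{|\p\cB|}-1\right),
\end{equation}
then $\lambda_2^\alpha(\Omgc)<\lambda_2^\alpha(\cBc)$.
\end{thm}

\begin{proof}
We first note that $L>2\pi R$. Otherwise \eqref{eq:cond} would give
$E(\p K)\le\pi/R\le2\pi^2/L$, and $\Omega$ would be a disk of radius $R$ by the
equality case in \eqref{eq:hull}. We again use the normalisation
\eqref{eq:norm}, so that $\beta>1$ by \eqref{eq:beta}. The proof has three
steps.

\smallskip
\noindent\emph{Step 1: trial functions.}
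For $a,b\in\dC$ put $\chi(s):=a+b\nu(s)$, and let $g(t):=K_1(R+t)/K_1(R)$. The
map $(s,t)\mapsto\zeta(s)+t\nu(s)$, $t>0$, defines locally bi-Lipschitz
coordinates on $\dR^2\setminus K$ with Jacobian $1+t\kappa_K$. Let $\chi_j$ be
the constant value of $\chi$ on $I_j$. Let $y_j$ be the affine function that
equals, on $K$, the distance to the line containing $I_j$. Define
\[
 u:=\begin{cases}
 g(t)\chi(s)&\text{on }\dR^2\setminus K,\\
 \chi_j\,e^{y_j}&\text{on }I_j\cup Q_j .
 \end{cases}
\]

The two expressions match along each $I_j$, so by \eqref{eq:decomp} the
function $u$ is locally Lipschitz in $\Omgc$. Both $u$ and $\nabla u$ are
bounded and decay exponentially at infinity. Hence $u\in H^1(\Omgc)$. The
trace of $u$ is $\chi_je^{y_j}$ on $\Gamma_j$. On $\Sigma$ it is $\chi$, as one
sees by taking limits along the outer normals, which lie outside $K$.

These functions form a two-dimensional space. We fix $a,b$ with
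$|a|^2+|b|^2=1$ and show that $\frq[u]<0$.

\smallskip
\noindent\emph{Step 2: reduction to the convex hull.}
The boundary of $Q_j$ is a piecewise smooth Jordan curve, and its outer normal
on $I_j$ is $-\nabla y_j$. Green's formula for the field $|u|^2\nabla y_j$
gives
\[
 0\le\int_{Q_j}\big(|\nabla u|^2+|u|^2\big)
 =\int_{Q_j}\operatorname{div}\big(|u|^2\nabla y_j\big)
 \le\int_{\Gamma_j}|u|^2-\int_{I_j}|u|^2 .
\]
The right-hand side is non-negative, so it does not decrease when multiplied by
$\beta>1$. Hence
\[
 \int_{Q_j}\big(|\nabla u|^2+|u|^2\big)-\beta\int_{\Gamma_j}|u|^2
 \le-\beta\int_{I_j}|u|^2 .
\]
Summing over $j$ and using \eqref{eq:decomp}, we obtain
\begin{equation}\label{eq:reduced}
 \frq[u]\le\int_{\dR^2\setminus K}\big(|\nabla u|^2+|u|^2\big)
 -\beta\int_{\p K}|u|^2 .
\end{equation}

\smallskip
\noindent\emph{Step 3: comparison with the disk.}
By \eqref{eq:closed}, $\int_0^L|\chi|^2(1+t\kappa_K)\dd s=L+2\pi t$. Moreover,
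$|\chi'|\le\kappa_K$. Thus \eqref{eq:reduced} implies
\begin{equation}\label{eq:parallel}
 \frq[u]\le\int_0^\infty(g'^2+g^2)(L+2\pi t)\dd t
 +\int_0^\infty g^2\int_0^L\frac{\kappa_K^2}{1+t\kappa_K}\dd s\dd t-\beta L .
\end{equation}
Write $r:=R+t$. The Cauchy--Schwarz inequality gives
$(r\kappa_K)^2\le(1+t\kappa_K)(R^2\kappa_K^2+t\kappa_K)$, so
\begin{equation}\label{eq:angular}
 \frac1{2\pi}\int_0^L\frac{\kappa_K^2}{1+t\kappa_K}\dd s
 \le\frac1r+\frac R{r^2}\left(\frac{E(\p K)}{E(\p\cB)}-1\right).
\end{equation}

The profile satisfies $g''+g'/r=(1+r^{-2})g$, $g(0)=1$ and $g'(0)=-\beta$. We
multiply this equation by $rg$ and by $g$, and integrate by parts. With
$J:=R\int_0^\infty g^2r^{-2}\dd t$, this yields
\begin{equation}\label{eq:profile}
 \int_0^\infty\Big((g'^2+g^2)\,r+\frac{g^2}r\Big)\dd t=\beta R,\qquad
 \int_0^\infty(g'^2+g^2)\dd t=\beta-\frac{1+J}{2R}.
\end{equation}
Since $L+2\pi t=2\pi r+(L-2\pi R)$, formulas
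\eqref{eq:parallel}--\eqref{eq:profile} combine to
\[
 \frac{\frq[u]}{2\pi}\le J\left(\frac{E(\p K)}{E(\p\cB)}-1\right)
 -\frac{1+J}2\left(\frac L{2\pi R}-1\right).
\]
Finally, $\sigma$ is strictly increasing and $\sigma(\log R)=\beta R$, so
\[
 J=\int_0^\infty F(\tau,\log R)^2e^{-\tau}\dd\tau<\frac1{2\beta R+1}.
\]
Equivalently, $\frac12(1+J)>(1+\beta R)J$. As $L>2\pi R$, condition
\eqref{eq:cond} gives $\frq[u]<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm.elastic}]
If $E(\p\Omega)=\pi/R$, then \eqref{eq:hull} gives $E(\p K)\le E(\p\cB)$ and
$L\ge2\pi R$. Hence \eqref{eq:cond} holds for every $\alpha<-1/R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm.area}\,{\rm(ii)}]
By item~(i) we may assume that $|\alpha|R>10$. Since $|K|\ge|\cB|$, the
isoperimetric inequality gives $|\p K|\ge|\p\cB|$. Hence \eqref{eq:class}
implies \eqref{eq:cond}.
\end{proof}

\begin{remark}
Condition \eqref{eq:class} involves only the area and the convex hull, so it
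does not restrict the curvature inside the concavities. For example, suppose
that $\Omega$ contains two disjoint open disks of radius $\rho$ and lies in
their convex hull. Let $\ell$ be the distance between their centres. Then
$E(\p K)=\pi/\rho$, $|\p K|=2\pi\rho+2\ell$ and
$2\pi\rho^2\le|\Omega|=\pi R^2\le\pi\rho^2+2\rho\ell$. With
$\xi:=R/\rho\ge\sqrt2>\frac{11}9$ we get
\[
 11\left(\frac{|\p K|}{|\p\cB|}-1\right)\ge\frac{11(\xi-1)^2}{2\xi}
 \ge\xi-1=\frac{E(\p K)}{E(\p\cB)}-1 .
\]
Thus Conjecture~\ref{Conj}\,(a) holds for every such dumbbell and every
$\alpha$, whatever the shape of its neck.
\end{remark}

\end{document}
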